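# Greedy Active Learning over Graphs: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the active learner which predicts the labels of a graph by minimum norm interpolation and queries the vertex whose label is guaranteed to move the interpolant furthest. We show that with $n$ vertices and $\Phi$ cut edges its worst-case number of queries is $\Phi^{2/3}n^{1/3}$, up to logarithmic factors. The rule belongs to a family which divides uncertainty by a power of effective resistance, and we find the exact exponent for every power strictly between zero and one. One member of the family needs only polylogarithmically many queries per boundary vertex on every graph.

## 1. Introduction

We consider a learner who knows a graph and may ask for the binary labels of its vertices, one at a time. After each answer the learner replaces its hypothesis by the smoothest function which agrees with the known labels. Herbster, Pontil and Wainer (2005) call the squared length of such a step its *progress*. They show that progress made on queries is deducted from the bound on later mistakes. They therefore propose to query the vertex whose progress, under the less favorable answer, is largest. Their analysis leaves open how soon this greedy policy finds the labeling. We ask how many queries it needs, and whether it strikes the right balance between the uncertainty of a vertex and its position in the graph.

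Maxmin selection goes back to Tong and Koller (2000). It was studied for minimum norm interpolation by Karzand and Nowak (2020), who proved that it performs binary search in one dimension. For a reweighted form of interpolation on graphs, Miller and Calder (2023) analyze uncertainty sampling in a continuum limit. To our knowledge, no query bound for maxmin selection was known on general graphs. Such bounds are known for algorithms which bisect shortest paths and make no use of the hypothesis (Afshani et al., 2007; Dasarathy et al., 2015). Once every cluster contains a labeled vertex, these need $O(\log n)$ queries per boundary vertex, which is our benchmark.

We define the selection rules in Section 2. Each divides the uncertainty $q$ of a vertex by a power of its effective resistance $R$ to the labeled set. In Section 3 we describe all the interpolants of a learning session by one family of random walks started at the cut. We use this in Section 4 to bound the number of queries on every graph. Finally, in Section 5 we give lower bounds. Table 1 summarizes the results. Maxmin progress is polynomially worse than the benchmark, but changing one exponent closes the gap up to logarithms.

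| Score of vertex $u$ | Worst-case number of queries |
|---|---|
| $q/\sqrt{K_{uu}}$, with the fixed kernel $\mathbf K=\mathbf L^+$ | $\Omega(n^{1/2})$ with $\Phi=1$ |
| $q/\sqrt R$ (maxmin progress) | $\tilde\Theta(\Phi^{2/3}n^{1/3})$ |
| $q/R^\beta$, fixed $0<\beta<1$ | $\tilde\Theta\big(\Phi\,(n/\Phi)^{(1-\beta)/(2-\beta)}\big)$ |
| $q/R^\beta$, $\beta=1-1/\log_2 n$ | $O(\log^5 n)$ per boundary vertex |
| $q/R$ | $\Omega(n^{1/4})$ with $\Phi=3$ |
| $q/R^\beta$, fixed $\beta>1$ | $\Theta(n)$ with $\Phi=1$ |

*Table 1.* Selection rules for the interpolating learner. The $\tilde\Theta$ bounds hide logarithms and assume that $n/\Phi$ exceeds a constant.

## 2. Interpolation and Progress

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, degrees $d_u$ and Laplacian $\mathbf L$, and let $\|\mathbf g\|^2=\mathbf g^\top\mathbf L\mathbf g$. Fix a labeling $y\in\{-1,1\}^V$. An edge is *cut* if its ends have different labels. We write $\Phi$ for the number of cut edges, $c_i$ for the number of them at vertex $i$, and $\partial=\{i:c_i>0\}$ for the *boundary*. A *cluster* is a component of the graph left when the cut edges are deleted.

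For a nonempty set $S$ of labeled vertices, let $\mathbf g_S$ minimize $\|\mathbf g\|$ subject to $\mathbf g=y$ on $S$. The learner predicts with its sign. As in (Zhu et al., 2003) we minimize over all of $\mathbb R^V$. Herbster et al. (2005) also require the entries to sum to zero. We drop this constraint, since no unbalanced labeling satisfies it.

We recall some facts about electrical networks; see, e.g., (Lyons & Peres, 2016, Chapter 2). We have $\mathbf g_S=1-2h_S$, where $h_S(u)$ is the probability that simple random walk from $u$ enters $S$ at a negative vertex. Let $\mathbf Q_S$ be the inverse of the submatrix of $\mathbf L$ indexed by $V\setminus S$, padded with zeros. Its diagonal entry $R_S(u)$ is the effective resistance between $u$ and $S$. For $u\notin S$:

- $1/R_S(u)$ is the least value of $\|\mathbf f\|^2$ with $f_u=1$ and $\mathbf f=0$ on $S$;
- $d_uR_S(u)$ is the expected number of visits to $u$ by the walk from $u$ before it enters $S$;
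- $1/n\le R_S(u)\le\operatorname{dist}(u,S)<n$.

Moreover, if $v\notin S$ and $\xi(u)$ is the probability of reaching $v$ before $S$ from $u$, then

$$\mathbf Q_S=\mathbf Q_{S\cup\{v\}}+R_S(v)\,\xi\xi^\top. \tag{1}$$

Revealing the label of $u$ yields progress $\|\mathbf g_{S\cup\{u\}}-\mathbf g_S\|^2=(y_u-g_S(u))^2/R_S(u)$. Its minimum over the two labels is $4q_S(u)^2/R_S(u)$, where

$$q_S(u):=\min(h_S(u),1-h_S(u))=\tfrac12(1-|g_S(u)|).$$

Thus maxmin progress is the case $\beta=1/2$ of the rule which maximizes the *score*

$$\sigma_S(u):=q_S(u)/R_S(u)^\beta,\qquad u\notin S.$$

The rule stops when all scores vanish. At that point every cluster which meets $S$ is predicted correctly. Indeed, from an unlabeled vertex $u$ of such a cluster the walk has positive probability of entering $S$ at the label $y_u$, and $q_S(u)=0$ forces this probability to be one.

We allow queries to be mixed with arbitrary other trials. Let $S_0\neq\emptyset$ be the initial labeled set. Let $v_1,\dots,v_\ell$ be the other vertices in the order in which they are revealed, with any unrevealed vertices placed last. Put $S_t=S_0\cup\{v_1,\dots,v_t\}$, so that $S_\ell=V$, and abbreviate the subscript $S_t$ to $t$.

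**Definition 2.1.** *Trial $t$ is greedy if $v_t$ maximizes $\sigma_{t-1}$ and this maximum is positive.*

Until the end of Section 4 we assume that $0<\beta<1$. We put $\delta=1-\beta$. Let $w_t$ be the probability that the walk from $v_t$ enters $S_{t-1}$ at the label opposite to that of $v_t$, and set

$$r_t=R_{t-1}(v_t),\qquad b_t=w_t/r_t.$$

Since $q_{t-1}(v_t)\le w_t$, on a greedy trial every $u\notin S_{t-1}$ satisfies

$$\sigma_{t-1}(u)=\Big(\frac{q_{t-1}(u)}{R_{t-1}(u)}\Big)^{\beta}q_{t-1}(u)^\delta\le b_t^\beta w_t^\delta=b_tr_t^\delta. \tag{2}$$

In particular, for every $\kappa>0$,

$$\frac{q_{t-1}(u)}{R_{t-1}(u)}\ge\kappa b_t\quad\Longrightarrow\quad q_{t-1}(u)\le\kappa^{-\beta/\delta}w_t. \tag{3}$$

**Lemma 2.1.** *For every $\rho\ge1$, at most $2n/\rho$ trials have $r_t>\rho$. On every greedy trial, $1/(2n^4)\le b_t\le n$.*

*Proof.* No trial has $r_t\ge n$. The vertices $v_t$ with $r_t>\rho$ are at pairwise distance more than $\rho$, and they lie on a closed walk of length less than $2n$ around a spanning tree. This gives the first claim.

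On a greedy trial there is a walk from a positive to a negative vertex of $S_{t-1}$ whose interior is nonempty and unlabeled. Dropping the subscript $t-1$, take consecutive vertices $x,x'$ on it with $h(x)\le1/2<h(x')$. If $x$ is unlabeled, harmonicity gives $q(x)\ge1/(2n)$. Otherwise $h(x)=0$ and $x'$ is unlabeled, so $q(x')\ge1/n$. Hence the largest score is at least $1/(2n^2)$, and $w_t\ge1/(2n^3)$. The second claim follows from $w_t\le1$ and $1/n\le r_t\le n$. □

The total progress is at most $\|y\|^2=4\Phi$. Even if every query had constant uncertainty, this fact and Lemma 2.1 would only bound the number of queries by $O(\sqrt{n\Phi})$. To do better we track where the progress is made.

## 3. Random Walks from the Cut

The *weight* of a walk $\omega=(x_0,\dots,x_k)$ is $\mathrm{wt}(\omega)=\prod_{0<j<k}1/d_{x_j}$. This is the usual excursion measure (Lawler & Limic, 2010). A *crossing* of $S$ is a walk from a positive to a negative vertex of $S$ whose interior avoids $S$.

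**Lemma 3.1.** *Let $u\notin S$.*

*(i) Let $\omega$ be a walk from $u$ to $S$ whose interior avoids $S\cup\{u\}$. The random walk from $u$, stopped at $S$, follows $\omega$ after its last visit to $u$ with probability $R_S(u)\,\mathrm{wt}(\omega)$.*

*(ii) The crossings of $S$ which visit $u$ have total weight at most $q_S(u)/R_S(u)$.*

*Proof.* For (i), multiply the expected number of visits to $u$ by $\mathrm{wt}(\omega)/d_u$. For (ii), split a crossing at its last visit to $u$. The reversed first parts, together with the factor $1/d_u$, have total weight $1-h_S(u)$. By (i), the second parts have total weight $h_S(u)/R_S(u)$. Finally, $h(1-h)\le q$. □

For a random walk $X$, let $X[t]$ be the first vertex of $S_t$ which it visits, time zero included. Note that the walk meets $X[\ell],X[\ell-1],\dots,X[0]$ in this order.

A *probe* consists of a cut edge $(i,j)$ with $y_i=1$, a random walk $X$ from $i$ and an independent random walk $Z$ from $j$. We call $i$ its *source*. Let $\mu$ be the measure on probes obtained by giving each cut edge mass one.

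A probe is *alive at time $t$* if $X[s]$ is positive and $Z[s]$ is negative for all $s\ge t$. Its *birth time* is the least such $t$; every probe is alive at time $\ell$. A probe alive at time $t$ determines a crossing $\Gamma_t$ of $S_t$. This runs backwards along $X$ from its entrance in $S_t$, crosses $(i,j)$, and follows $Z$ until it enters $S_t$.

The next lemma is our main tool. It represents the crossings of all the sets $S_t$ on one measure space.

**Lemma 3.2.** *For every crossing $\omega$ of $S_t$, the probes which are alive at time $t$ and have $\Gamma_t=\omega$ have measure $\mathrm{wt}(\omega)$.*

*Proof.* For $s\ge t$, the visits of $\omega$ to $S_s$ divide it into segments. Call a segment good if it starts at a positive vertex and ends at a negative one. At time $t$ there is one segment, and it is good. In passing from $s$ to $s+1$, all new division points are visits to the single vertex $v_{s+1}$. Hence a good segment has exactly one good piece. At time $\ell$ the segments are single steps. So exactly one step of $\omega$ lies in a good segment for every $s\ge t$.

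A probe is alive at time $t$ with $\Gamma_t=\omega$ precisely when its edge is this step and its two walks begin by following $\omega$ away from that step. This has measure $\mathrm{wt}(\omega)$. □

Let $p_i(t)$ be the measure of the probes with source $i$ which are alive at time $t$. For $i\notin S_t$ we have

$$p_i(t)\le q_t(i)/R_t(i),\qquad p_i(t)\le c_i(1-h_t(i)). \tag{4}$$

The first bound follows from Lemmas 3.1 and 3.2, and the second from the requirement that $X[t]$ be positive.

Now let $v_s$ be positive. Let $H_s$ be the set of probes which are alive at time $s$ and have $X[s]=v_s$. For $t\le s$, let $M_s(t)$ be the measure of those among them which are alive at time $t$. This is nondecreasing in $t$.

**Lemma 3.3.** *If $v_s$ is positive, then $\mu(H_s)=b_s$, and $p_i(s)\le p_i(s-1)+b_s$ for every source $i$. Moreover, for $t<s$:*

*(a) $M_s(t)\le q_t(v_s)/R_t(v_s)$;*

*(b) $M_s(t)\le b_s(1-h_t(v_s))$;*

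*(c) $r_sM_s(t)\le\mathbb P_{v_s}(X[t],\dots,X[s-1]\text{ are all negative})$;*

*(d) for nonempty $J\subseteq V\setminus S_{s-1}$, the probes of $H_s$ with source in $J$ have measure at most $\max_{i\in J}h_{s-1}(i)/r_s$.*

*Proof.* Run a random walk from $v_s$ until it enters $S_{s-1}$, and let $\omega^*$ be its part after the last visit to $v_s$. By Lemmas 3.1(i) and 3.2, every crossing $\omega$ of $S_s$ which starts at $v_s$ satisfies

$$\mu(H_s\cap\{\Gamma_s=\omega\})=\mathbb P(\omega^*=\omega)/r_s. \tag{5}$$

Summing over $\omega$ gives $\mu(H_s)=w_s/r_s=b_s$. A probe born at time $s$ must have $X[s]=v_s$, which gives the bound on $p_i(s)$.

For (a), the crossing $\Gamma_t$ of each probe in question visits $v_s$, so Lemmas 3.1(ii) and 3.2 apply.

Membership in $H_s$ depends only on the two walks up to their entrance in $S_s$. After that, $X$ continues as a random walk from $v_s$. It must have $X[t]$ positive, which gives (b). Likewise $Z$ continues from $Z[s]$, and must have $Z[t],\dots,Z[s-1]$ negative. By (5), the part of $H_s$ with $Z[s]=z$ has measure $\mathbb P_{v_s}(X[s-1]=z)/r_s$ for each negative $z$. Summing over $z$ and using the strong Markov property gives (c).

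In (d), the crossing $\Gamma_s$ visits $J$. By (5), the measure is at most $1/r_s$ times the probability that the walk from $v_s$ visits $J$ before $S_{s-1}$ and then enters $S_{s-1}$ at a negative vertex. This probability is at most $\max_{i\in J}h_{s-1}(i)$. □

## 4. The Number of Greedy Trials

We measure the cut by $\Phi_\delta=\sum_{i\in\partial}c_i^\delta$, which lies between $|\partial|$ and $2\Phi$. In this section $C$ denotes an absolute constant.

**Theorem 4.1.** *If $0<\beta\le1-1/n$ and $\rho\ge1$, then for every graph, labeling and order of the vertices, the number of greedy trials is at most*

$$\frac{2n}{\rho}+C\,\frac{4^{1/\beta}}{\delta^2}\,\Phi_\delta\,\rho^{\delta}\log^3n.$$

We prove the theorem by grouping similar trials. Fix $b\ge1/(2n^4)$ and $r>0$. Let $\mathcal C$ be the set of greedy trials $s$ such that $v_s$ is positive and

$$b\le b_s<2^\delta b,\qquad r\le r_s<2r.$$

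With $w=br$, we have $w\le w_s<4w$ on $\mathcal C$.

We will charge each $s\in\mathcal C$ to the most recently born probes in $H_s$. The next lemma ensures that a probe is rarely charged many times. For $t\in\mathcal C$ define

$$F_t=\{s\in\mathcal C:\ s\ge t,\ M_s(t-1)\ge2^{-\delta}b_s\},\qquad N_t(X)=|\{s\in F_t:X[s]=v_s\}|.$$

**Lemma 4.1.** *For every $t\in\mathcal C$, every starting vertex and every integer $k\ge0$, we have $\mathbb P(N_t>64k)\le2^{-k}$.*

*Proof.* Let $u$ be one of the vertices $v_s$, $s\in F_t$. Lemma 3.3(b) gives $h_{t-1}(u)\le1-2^{-\delta}\le1/2$, so $h_{t-1}(u)=q_{t-1}(u)$. Lemma 3.3(a) gives $q_{t-1}(u)/R_{t-1}(u)\ge4^{-\delta}b_t$. Since trial $t$ is greedy, (3) yields

$$h_{t-1}(u)\le4^\beta w_t\le16w. \tag{6}$$

For each $s\in F_t$, let $E_s$ be the event that $X[s]=v_s$ and $X[t-1],\dots,X[s-1]$ are all negative. These events are disjoint, because each $v_s$ is positive. Each implies that $X[t-1]$ is negative. By the strong Markov property and Lemma 3.3(c),

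$$\mathbb P_u(E_s)\ge\mathbb P_u(X[s]=v_s)\,r_sM_s(t-1)\ge\mathbb P_u(X[s]=v_s)\,\frac w2.$$

Summing over $s$ and using (6) gives $\mathbb E_uN_t\le32$. Hence $\mathbb P_u(N_t\ge64)\le1/2$.

We finish with the standard iteration of Khas'minskii (1959). Each $s$ counted by $N_t$ is counted at the moment when the walk first enters $S_s$. The $m$-th such moment is a stopping time, at which the walk is at a vertex $u$ of the above form. The count from that moment on, inclusive, has the law of $N_t$ under $\mathbb P_u$. Thus $\mathbb P(N_t\ge m+64)\le\frac12\mathbb P(N_t\ge m)$ for every $m\ge1$. □

**Lemma 4.2.** *If $\delta\ge1/n$, then $|\mathcal C|\le C\,4^{1/\beta}\delta^{-1}\max(1,r)^\delta\,\Phi_\delta\log n$.*

*Proof.* For each source $i$ put

$$\theta_i=4^{1+1/\beta}\,b\,\max(1,r)^\delta c_i^\delta.$$

Then $\theta_i\ge4^{1/\beta}b_s$ and $\theta_i\ge b_sr_s^\delta c_i^\delta$ for all $s\in\mathcal C$. For each $s\in\mathcal C$ we remove three sets of probes from $H_s$.

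First, we remove the probes whose birth time $\tau$ satisfies $M_s(\tau)<2^{-\delta}b_s$. They are all alive at the largest such $\tau$, so their measure is at most $2^{-\delta}b_s\le(1-\delta/2)b_s$.

Second, we remove the probes whose source $i$ has $p:=p_i(s-1)>\theta_i$. The source of a probe in $H_s$ lies outside $S_{s-1}$, so (4) applies. If $h_{s-1}(i)>1/2$, then (4) gives

$$\sigma_{s-1}(i)\ge p^\beta(p/c_i)^\delta=p/c_i^\delta>b_sr_s^\delta,$$

contrary to (2). So $h_{s-1}(i)=q_{s-1}(i)$. By (4), and (3) with $\kappa=4^{1/\beta}$,

$$h_{s-1}(i)\le4^{-1/\delta}w_s\le\delta w_s/4.$$

By Lemma 3.3(d), the removed probes have measure at most $\delta b_s/4$.

Third, with $k=\lceil\log_2(16n^8)\rceil$, we remove the probes which have $N_t(X)>64k$ for some $t\in\mathcal C$. By Lemma 4.1, their measure is at most $\Phi n2^{-k}\le1/(16n^5)\le\delta b_s/8$.

The remaining set $Y_s\subseteq H_s$ therefore has $\mu(Y_s)\ge\delta b/8$.

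We claim that each probe lies in at most $64k+1$ of the sets $Y_s$. If it is born at time $\tau$ and lies in $Y_s$, then $s\ge\tau$. Suppose that $s>\tau$, and let $t$ be the first trial of $\mathcal C$ after $\tau$. Then $M_s(t-1)\ge M_s(\tau)\ge2^{-\delta}b_s$, so $s\in F_t$. Also $X[s]=v_s$. Hence there are at most $N_t(X)\le64k$ such trials, which proves the claim.

Finally, consider the probes in $\bigcup_sY_s$ with a given source $i$. Let $s$ be the last trial for which $Y_s$ contains one of them. All of them are alive at time $s$, so their measure is at most

$$p_i(s)\le p_i(s-1)+b_s\le2\theta_i.$$

Combining these facts gives $|\mathcal C|\,\delta b/8\le(64k+1)\sum_i2\theta_i$, and the result follows. □

*Proof of Theorem 4.1.* By Lemma 2.1, at most $2n/\rho$ trials have $r_t>\rho$. The other greedy trials with a positive label are covered by sets $\mathcal C$ with $O(\delta^{-1}\log n)$ values of $b$ and $O(\log n)$ values of $r\le\rho$. Apply Lemma 4.2 to each. Negative labels are handled by replacing $y$ with $-y$. □

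**Corollary 4.1.** *For fixed $0<\beta<1$, the number of greedy trials is*

$$O\Big((\Phi\log^3n)^{\frac1{2-\beta}}\,n^{\frac{1-\beta}{2-\beta}}\Big).$$

*For maxmin progress it is $O(\Phi^{2/3}n^{1/3}\log^2n)$. For $n\ge4$ and $\beta=1-1/\log_2n$ it is $O(|\partial|\log^5n)$.*

*Proof.* If $\Phi=0$ there are no greedy trials. Otherwise, for the first bound take $\rho=(n/(\Phi\log^3n))^{1/(2-\beta)}$; if $\rho<1$, the bound is trivial. For the last bound take $\rho=n$, and note that $\beta\ge1/2$, $n^\delta=2$ and $\Phi_\delta\le2|\partial|$. □

We remark that these bounds also apply online. Suppose that the learner queries whenever some score is positive, and otherwise predicts the vertices presented by an adversary. Its total number of queries obeys Corollary 4.1. It makes at most one mistake in each cluster, and none in a cluster which meets $S_0$.

## 5. Lower Bounds

We now show that the exponents in Corollary 4.1 are exact. All results in this section hold for every way of breaking ties. Graphs with many long arms were used by Herbster, Lever and Pontil (2008) to force mistakes when the adversary chooses the vertices. Here the graph must lead the learner to choose badly by itself.

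We start with a positive vertex $a$ and a negative vertex $z$, both labeled. We add $\Phi$ *hubs* adjacent to $a$, and give each hub $W$ *junctions*. Each junction is joined to its hub by $k$ paths of length $D$, and to $z$ by $k$ further paths of length $D$. All these paths are internally disjoint. Every vertex except $a$ is negative, so the cut edges are those between $a$ and the hubs.

**Lemma 5.1.** *Suppose that $k\ge8$, $D\ge2k$ and $\varepsilon:=kW/D\le1/4$. Let $S$ consist of $a$, $z$ and some junctions, and let $u\notin S$.*

*(i) If $u$ is a junction, then $q_S(u)\ge3/8$ and $R_S(u)\le D/k$.*

*(ii) If $u$ is at distance $xD$ from an unlabeled junction $v$, where $0<x\le1/2$, then*

$$q_S(u)\le(1+x)q_S(v),\qquad R_S(u)\ge\big(1+(k/2-1)x\big)R_S(v).$$

*(iii) Otherwise, let $j\le D/2$ be the distance from $u$ to the nearer end of its path, with $j=0$ for a hub. Then $q_S(u)\le j/D+\varepsilon$ and $R_S(u)\ge\max(j,1)/2$.*

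*Moreover, every negative vertex within distance $D/4$ of its hub is misclassified.*

*Proof.* Let $o$ be the hub of $u$. It has one edge to $a$, and its conductance to the negative vertices of $S$ is at most $\varepsilon$. Hence $\eta:=1-h_S(o)=R_S(o)$ lies in $[1-\varepsilon,1]$. Let $\xi(u)$ be the probability of reaching $o$ before $S$, and let $R'=R_{S\cup\{o\}}$. By the Markov property and (1),

$$1-h_S(u)=\eta\,\xi(u),\qquad R_S(u)=R'(u)+\eta\,\xi(u)^2.$$

At distance $xD\le D/2$ from an unlabeled junction, the series and parallel laws give $\xi=(1\pm x)/2$ and

$$R'=\frac D{2k}(1-x)\big(1+(2k-1)x\big)\ge\frac D{2k}\Big(1+\big(k-\tfrac32\big)x\Big). \tag{7}$$

Taking $x=0$ gives (i). For (ii), we have $q_S(u)\le\eta(1+x)/2=(1+x)q_S(v)$, and

$$R_S(u)-R_S(v)\ge\frac D{2k}\big(k-\tfrac32\big)x-\frac x2\ge\frac Dk\big(k/2-1\big)x.$$

Together with $R_S(v)\le D/k$, this proves (ii).

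In (iii), the nearer end is either $o$, in which case $\xi\ge1-j/D$, or a labeled vertex, in which case $\xi\le j/D$. This bounds $q_S(u)$. Also $R'(u)\ge j(D-j)/D\ge j/2$, and $R_S(o)\ge1/2$.

Within distance $D/4$ of the hub we have $\eta\xi\ge9/16$, which gives the last claim. □

**Theorem 5.1.** *For every $0<\beta<1$ there is $c>0$ with the following property. Whenever $1\le\Phi\le cn$, there is an $n$-vertex graph with $\Phi$ cut edges and two clusters, whose sizes differ by at most one, such that the rule, started with one labeled vertex in each cluster, misclassifies at least $cn$ vertices throughout its first*

$$c\,\Phi\,(n/\Phi)^{\frac{1-\beta}{2-\beta}}$$

*queries.*

*Proof.* Take $k=\lceil8^{1/\beta}\rceil$ and $W=\lfloor D^{1-\beta}/(4k)\rfloor$, so that $\varepsilon\le D^{-\beta}/4$. Let $D$ be the largest integer for which the graph has at most $n/2$ vertices. Then $n=\Theta(\Phi D^{2-\beta})$, and $D$ is large if $c$ is small. Attach a positive path to $a$ and a negative path to $z$ to reach the required cluster sizes. Their vertices have score zero and do not affect the other scores.

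Suppose that only junctions have been queried so far. By Lemma 5.1(i), an unlabeled junction has score at least $\frac38(k/D)^\beta\ge3D^{-\beta}$. A vertex of type (ii) has a smaller score than its junction, since by concavity

$$\big(1+(k/2-1)x\big)^\beta\ge1+\big((k/2)^\beta-1\big)x\ge1+3x.$$

A vertex of type (iii) has score at most $2(j^{1-\beta}/D+\varepsilon)\le\frac52D^{-\beta}$.

Hence the first $\Phi W=\Theta(\Phi D^{1-\beta})$ queries are all junctions. Throughout, $\Phi Wk\lfloor D/4\rfloor=\Omega(n)$ vertices are misclassified. □

### 5.1. Selection with a Fixed Kernel

Criterion (15) of Herbster et al. (2005) is the maxmin progress of a single projection. Applied to the interpolant, it maximizes $q_S(u)/\sqrt{K_{uu}}$, where $\mathbf K=\mathbf L^+$. Its denominator measures how central $u$ is in the whole graph and does not depend on $S$. The cube-root law fails for this criterion.

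**Theorem 5.2.** *There are arbitrarily large graphs with one cut edge on which this criterion, started with one labeled vertex in each cluster, misclassifies $\Omega(n)$ vertices throughout its first $\Omega(\sqrt n)$ queries.*

*Proof.* Take one hub $o$, $k=64$ and $W=\lfloor D/(20k)\rfloor$. Attach to $a$ a positive path of length $\lfloor D/k\rfloor$. At its far end attach positive leaves, so many that they form half of all vertices. Then $n=\Theta(D^2)$.

Let $\pi$ be the uniform distribution on $V$, let $\mathbf Q=\mathbf Q_{\{o,z\}}$, and let $\xi_0$ be the probability of reaching $o$ before $z$. We have $K_{uu}=(\mathbf e_u-\pi)^\top\mathbf Q_{\{z\}}(\mathbf e_u-\pi)$. By (1),

$$K_{uu}=Q_{uu}+\pi^\top\mathbf Q\pi+\zeta(u),\qquad \zeta(u)=-2(\mathbf Q\pi)_u+R_{\{z\}}(o)\big(\xi_0(u)-\pi^\top\xi_0\big)^2.$$

Here $\mathbf Q\pi$ is the potential when $o$ and $z$ are grounded and current $1/n$ enters at each vertex. A junction and its paths receive total current $O(1/D)$. Also $R_{\{z\}}(o)=2D/(kW)=O(1)$. So on the negative cluster $\zeta$ is $O(1)$, and it changes by $O(1/D)$ along each edge. The leaves have potential $(1+o(1))D/(2k)$, whence $\pi^\top\mathbf Q\pi=(1+o(1))D/(4k)$.

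Near a junction, $Q_{uu}$ is given by (7). It follows that for large $D$, parts (i) and (ii) of Lemma 5.1 hold with $K_{uu}$ in place of $R_S(u)$. In part (iii) we have $K_{uu}\ge j/2+D/(5k)$.

Thus an unlabeled junction scores at least $3D^{-1/2}$ and, as before, beats its vertices of type (ii). A vertex of type (iii) scores at most

$$\sqrt{2j}/D+\varepsilon\sqrt{5k/D}<2D^{-1/2}.$$

Positive vertices score zero. So the first $W=\Omega(\sqrt n)$ queries are junctions, and the last claim of Lemma 5.1 applies. □

### 5.2. Larger Exponents

The exponent in Corollary 4.1 tends to zero as $\beta\to1$, so one might expect $\beta=1$ to be best. However, from that value on, the rule may creep along a path next to the vertices which it has already labeled.

**Theorem 5.3.** *For fixed $\beta>1$ the rule can make $\Omega(n)$ queries with $\Phi=1$. For $\beta=1$ it can make $\Omega(n^{1/4})$ queries with $\Phi=3$.*

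*Proof.* For $\beta>1$, take a path with labeled ends and one cut edge in the middle. Suppose that the closest oppositely labeled vertices are at distance $m$. Between them, the score at distance $j\le m/2$ from the nearer one is $m^{-1}j^{1-\beta}(1-j/m)^{-\beta}$. This is strictly log-convex in $j$. Once $m$ exceeds a constant, it is larger at $j=1$ than at $j=m/2$. The rule therefore advances one vertex at a time for $n/2-O(1)$ queries.

For $\beta=1$, take a path $u_0,\dots,u_W$ and three hubs adjacent to a vertex $z$. Join each $u_i$, $i\ge1$, to each hub by a connecting path of length $D=AW^3$, where $A$ is a large integer constant and $W$ is large. Only $z$ is negative, $S_0=\{u_0,z\}$, and $n=\Theta(W^4)$.

Suppose that $S=\{z,u_0,\dots,u_t\}$ with $m:=W-t\ge W/2$. We show that the next query is $u_{t+1}$, which proves the claim.

Regard $h$ as a potential. Each connecting path carries current at most $1/D$. At a hub we thus have $1-h\le W/D$. Also $1/R\le1+W/D$ there, so the score of a hub is at most $(W+1)/D$.

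On the vertices $u_i$ we have $h\le3W^2/D$. Each of them therefore receives current $\frac3D(1-O(W^2/D))$ from the hubs, and

$$h(u_{t+j})=\frac3D\big(1-O(W^2/D)\big)\sum_{i=1}^m\min(i,j).$$

Moreover, $1/j\le1/R(u_{t+j})\le1/j+3W/D$. The upper bound comes from the function which equals $\min(i/j,1)$ at $u_{t+i}$, vanishes on $S$ and at the hubs, and is linear on the connecting paths. Consequently

$$\sigma(u_{t+j})=\frac3D\Big(m-\frac{j-1}2+O(1/A)\Big).$$

So $u_{t+1}$ beats the hubs and the other vertices $u_{t+j}$.

It remains to consider an interior vertex $u$ of a connecting path, at distance $j\le D/2$ from its nearer end $v$. We have $q(u)\le q(v)+j/D$. By (1) and $R(v)\le W$,

$$R(u)\ge j(1-j/D)+(1-j/D)^2R(v)\ge R(v)+j/4,$$

where $q(v)=R(v)=0$ if $v\in S$. Since $q(v)\le\sigma(u_{t+1})R(v)$ and $4/D<\sigma(u_{t+1})$, we obtain $\sigma(u)<\sigma(u_{t+1})$. □

We have not determined the exact exponent at $\beta=1$, nor which of the logarithmic factors in Corollary 4.1 are necessary.
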